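# Efficient Estimation of Average Treatment Effects When Either Bridge Function May Be Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proximal causal inference, the average treatment effect can be estimated from a parametric model for either of two bridge functions. Ai and Shan (2025) attain the efficiency bound of the outcome bridge model, but their estimator can be inconsistent if that model is wrong. The doubly robust (DR) estimator tolerates one wrong model but generally has a larger variance. We construct a single estimator that attains the efficiency bound of the correct model whenever exactly one model is correct. Its absolute error is asymptotically stochastically no larger than that of the DR estimator, uniformly over regular laws at which at least one model is correct. Where both are correct, we show that the DR estimator is locally minimax only if its variance equals one of the two single-model bounds. Otherwise our estimator has strictly smaller local worst-case risk and halves the probability of a large error. The factor one half is optimal. The main tool is an inequality for the median of three Gaussian variables, one of which has an arbitrary bias.

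## 1 Introduction

When some confounders are not recorded, the average treatment effect (ATE) may still be identified from two proxies for them. Identification uses either an outcome bridge function (Miao, Geng and Tchetgen Tchetgen, 2018) or a treatment bridge function (Cui et al., 2024). Both solve integral equations, and in applications both are usually modeled parametrically.

The DR estimator of Cui et al. (2024) is consistent if either model is correct, and it attains their semiparametric bound if both are. Ai and Shan (2025, Theorems 1 and 2) use only the outcome model. Their generalized method of moments (GMM) estimator, with a growing number of moments, attains the efficiency bound of that model, which is generally smaller. It has no protection against misspecification. They describe this as a trade-off between efficiency and robustness, and suggest computing both estimators and comparing them.

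We extend the efficiency result, and its comparison with the DR estimator, to the union of the two models. Our estimator screens out a clearly false model and otherwise takes the median of the DR estimator and the two single-model efficient estimators. We prove that:

1. it attains the efficiency bound of the correct model whenever exactly one model is correct;
2. it is asymptotically never worse than the DR estimator, at any error threshold, uniformly over the union model;
3. where both models are correct and both single-model bounds are below the DR variance, it strictly improves on the DR estimator in local worst-case risk, and is minimax to first order for large errors;
4. it gives uniformly valid confidence intervals that, at those laws, are strictly shorter than the DR Wald interval.

Where both models are correct, our estimator does not keep the limit distribution of Ai and Shan. We show that an estimator with their influence function cannot satisfy statement 2 there, unless that function is already the DR influence function.

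Several earlier ideas enter the construction. Lewbel, Choi and Zhou (2023) combine two GMM estimators through their overidentification statistics, with pointwise asymptotics. Statement 1 alone is a result of that kind, and such results can conceal large errors at nearby laws (Leeb and Pötscher, 2005). Testa, Chiaromonte and Roeder (2025) clip a DR estimator between the regression and weighting estimators, which amounts to taking a median, to limit the damage when both models fail. Our single-model estimators use the projection of Brown and Newey (1998) and the regularization of Carrasco and Florens (2000); see also Kremer et al. (2022). Nonparametric methods such as Bennett et al. (2023) avoid parametric models, but work with the DR influence function.

To our knowledge, statements 2–4 are new. For a scalar target and one possibly biased competitor, a gain over the unbiased estimator must be paid for at some value of the bias (Bickel, 1984; Armstrong, Kline and Sun, 2025). The uniform improvement of Cheng, Liao and Shi (2019) uses Stein shrinkage and needs a multivariate target. We exploit instead that one of two competitors is unbiased. The parameter space is then nonconvex, as in Cai and Low (2004), and our lower bound uses their device of comparing one point from each component. The criterion in statement 2 is the stochastic domination of Hwang (1985).

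Sections 2 and 3 give the models and the estimator, and Section 4 states the main theorems. Section 5 covers computation and confidence intervals, Section 6 works out an example, and Section 7 concludes. All proofs are in the supplement.

## 2 Basic framework

We observe $N$ independent copies of a Euclidean vector $O=(Y,W,Z,A,X)$. Its components are an outcome, an outcome proxy, a treatment proxy, a binary treatment and covariates. Write $Pf=\int f\,dP$, let $\mathbb P_N$ be the empirical measure, and let a dot denote a parameter derivative.

Let $h=h(W,A,X;\beta_1)$ and $q=q(Z,A,X;\beta_2)$ be working models for the bridge functions, with $\beta_j$ in a compact convex set $B_j$. Put
$$
\begin{aligned}
S_1&=(Z,A,X), & \rho_1&=Y-h, & \Delta_1&=h(W,1,X;\beta_1)-h(W,0,X;\beta_1),\\
S_2&=(W,X), & \rho_2&=(Aq-1,\ (1-A)q-1)^{\mathsf T}, & \Delta_2&=(2A-1)qY.
\end{aligned}
$$
Model $\mathcal M_j$ consists of the laws for which
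$$
E\{\rho_j(\beta_j)\mid S_j\}=0\quad\text{for some }\beta_j\in B_j. \tag{1}
$$
Under the exchangeability, overlap, proxy and completeness conditions of Cui et al. (2024), the ATE equals $\tau=E\Delta_j(\beta_j)$ on $\mathcal M_j$. Those conditions serve only to interpret $\tau$. As in Ai and Shan (2025), whose model is $\mathcal M_1$, all bounds refer to the observed-data restrictions (1).

Let $D_j=E(\dot\rho_j\mid S_j)$. The efficiency bound for $\tau$ in $\mathcal M_j$ (Brown and Newey, 1998; Ai and Chen, 2012) can be written
$$
V_j=\inf\big\{\operatorname{var}(\Delta_j+t^{\mathsf T}\rho_j):\ E\dot\Delta_j+E(t^{\mathsf T}D_j)=0\big\}. \tag{2}
$$
Here $t=t(S_j)$ ranges over *admissible* functions, meaning that $t^{\mathsf T}\rho_j\in L_2$ and $t^{\mathsf T}D_j\in L_1$. The variance $V_\tau$ in Theorem 1 of Ai and Shan is $V_1$.

The DR estimating function has two representations:
$$
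\varphi(\beta_1,\beta_2)=\Delta_1+(2A-1)q\,\rho_1
=\Delta_2+\big(-h(W,1,X;\beta_1),\ h(W,0,X;\beta_1)\big)\rho_2. \tag{3}
$$
Choose matrix functions $m_j$ such that $e_j=m_j(S_j)\rho_j$ has the dimension of $\beta_j$. Let $\hat\beta_j$ minimize $\|\mathbb P_Ne_j\|$ over $B_j$. The DR estimator is $\hat\tau_0=\mathbb P_N\varphi(\hat\beta_1,\hat\beta_2)$.

From now on, functions are evaluated at the roots $\beta_j(P)$ of $Pe_j=0$ unless indicated otherwise. By (3), $\tau=P\varphi$ on $\mathcal M_1\cup\mathcal M_2$. The influence functions of $\hat\beta_j$ and $\hat\tau_0$ are
$$
\iota_j=-(P\dot e_j)^{-1}e_j,\qquad
\psi_0=\varphi-P\varphi+\sum_{j=1}^2P(\partial_{\beta_j}\varphi)\,\iota_j .
$$
Set $V_0=P\psi_0^2$. On $\mathcal M_1\cap\mathcal M_2$ we have $\psi_0=\varphi-\tau$, and $V_0$ is the bound of Cui et al. (2024).

## 3 Estimation

We first improve $\hat\tau_0$ within each model. Let $u_j(S_j)=(u_{j1}(S_j),u_{j2}(S_j),\dots)$ be a square-summable sequence of basis functions. Define the Hilbert space valued quantities
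$$
g_j=\rho_j\otimes u_j(S_j),\qquad G_j=Pg_j,\qquad \chi_j=g_j-G_j+(P\dot g_j)\,\iota_j .
$$
Obtain $\hat G_j,\hat\chi_j,\hat\psi_0$ by replacing $P$ and $\beta_j(P)$ with $\mathbb P_N$ and $\hat\beta_j$, using a generalized inverse if needed. With $\lambda=N^{-1/4}$, set
$$
\hat a_j=\arg\min_a\big\{\mathbb P_N(\hat\psi_0-\langle a,\hat\chi_j\rangle)^2+\lambda\|a\|^2\big\},
\qquad \hat\tau_j=\hat\tau_0-\langle\hat a_j,\hat G_j\rangle. \tag{4}
$$

Next, recompute $\hat\beta_j$ and $\hat G_j$ from the first $n=\lceil N/\log N\rceil$ observations. Call model $j$ *retained* if this version of $\hat G_j$ has norm at most $\delta_N=N^{-1/2}\log N$. The proposed estimator is
$$
\hat\tau=\begin{cases}\hat\tau_j, & \text{if model } j \text{ alone is retained},\\
\operatorname{med}(\hat\tau_0,\hat\tau_1,\hat\tau_2), & \text{otherwise}.\end{cases} \tag{5}
$$

**Remark 1.** The three estimators in (5) use all $N$ observations. Screening on a vanishing fraction makes the decision asymptotically independent of their sampling errors.

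**Remark 2.** No test reliably detects misspecification of order $N^{-1/2}$. Hence $\hat\tau_1$ or $\hat\tau_2$ may enter the median with a nonnegligible bias. The main task is to show that this never makes the median worse than $\hat\tau_0$.

## 4 Large-sample properties

Throughout, $\mathcal P\subset\mathcal M_1\cup\mathcal M_2$ is any class of laws satisfying the regularity conditions in Appendix A. We also impose the following.

**Assumption 1.** For $j=1,2$, $\sup\|u_j\|\le1$, and the span of $u_{j1},u_{j2},\dots$ is dense in $L_2(\mu)$ for every finite Borel measure $\mu$.

For example, $u_{jk}$ may be $2^{-k}$ times the indicator of the $k$th box with rational corners. No smoothness of conditional moments and no approximation rate is required.

Let $\mathcal N_j$ be the closure of $\{\langle a,\chi_j\rangle\}$ in $L_2(P)$. Let $\psi_j$ be the residual of $\psi_0$ after projection onto $\mathcal N_j$.

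**Theorem 1.**

*(i) If $P\in\mathcal P\cap\mathcal M_j$, then*
$$
\sqrt N(\hat\tau_j-\tau)=\sqrt N\,\mathbb P_N\psi_j+o_p(1)\xrightarrow{d}N(0,V_j).
$$
*If the other model is false, then $\hat\tau=\hat\tau_j$ with probability tending to one, so $\hat\tau$ has the same expansion.*

*(ii) The estimator $\hat\tau$ asymptotically dominates the DR estimator:*
$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{x>0}\Big[\Pr\nolimits_P\{\sqrt N|\hat\tau-\tau(P)|>x\}-\Pr\nolimits_P\{\sqrt N|\hat\tau_0-\tau(P)|>x\}\Big]\le0 .
$$

Part (i) gives the variance of Ai and Shan when only the outcome model is right, and the corresponding bound when only the treatment model is right. Part (ii) covers every degree of misspecification of one model, including those that screening cannot resolve. By integration over $x$, it applies to every bounded loss that is nondecreasing in $\sqrt N|\hat\tau-\tau|$.

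Now fix $P_0\in\mathcal P\cap\mathcal M_1\cap\mathcal M_2$. For any estimator sequence $\tilde\tau$, define the local worst-case error probability
$$
\mathcal R(x;\tilde\tau)=\lim_{r\to\infty}\limsup_{N\to\infty}\ \sup_{P\in\mathcal P:\,H(P,P_0)\le r/\sqrt N}\Pr\nolimits_P\{\sqrt N|\tilde\tau-\tau(P)|>x\},
$$
where $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\bar\Phi$ be the standard normal upper tail, and write $p_j=\bar\Phi(x/\sqrt{V_j})$ with variances evaluated at $P_0$.

Lower bounds require $\mathcal P$ to be rich enough near $P_0$. Let $\mathcal T_j$ be the orthogonal complement of $\mathcal N_j$ among the centered elements of $L_2(P_0)$.

**Assumption 2.** (i) $\operatorname{var}(Y\mid W,Z,A,X)>0$ almost surely under $P_0$. (ii) For each $j$, every element of some dense linear subspace of $\mathcal T_j$ is the score of a quadratic mean differentiable path through $P_0$ in $\mathcal P\cap\mathcal M_j$.

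Part (ii) is the usual tangent space condition behind (2). Lemma S5 gives primitive sufficient conditions.

**Theorem 2.** *Let $x>0$.*

*(i) We have $\mathcal R(x;\hat\tau_0)=2p_0$ and*
$$
\mathcal R(x;\hat\tau)\le\min\{2p_0,\ p_0+p_1+p_2\}.
$$
*If $\max(V_1,V_2)<V_0$, then $\mathcal R(x;\hat\tau)<2p_0$.*

*(ii) Under Assumption 2, every estimator sequence satisfies*
$$
\mathcal R(x;\tilde\tau)\ge\max\{p_0,\ 2p_1,\ 2p_2\}.
$$

Under Assumption 2, the DR estimator is therefore locally minimax if and only if $\max(V_1,V_2)=V_0$. In every other case $(p_1+p_2)/p_0\to0$ as $x\to\infty$, and so
$$
\frac{\mathcal R(x;\hat\tau)}{\inf_{\tilde\tau}\mathcal R(x;\tilde\tau)}\to1,\qquad
\frac{\mathcal R(x;\hat\tau_0)}{\inf_{\tilde\tau}\mathcal R(x;\tilde\tau)}\to2. \tag{6}
$$
The same limits hold at fixed $x/\sqrt{V_0}$ when $\max(V_1,V_2)/V_0\to0$.

Integrating part (i) against $2x\,dx$ bounds the local worst-case truncated mean squared error of $\sqrt N(\hat\tau-\tau)$, for every truncation level. The bound is at most $(V_0+V_1+V_2)/2$, and it is strictly below $V_0$ whenever $\max(V_1,V_2)<V_0$.

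**Remark 3.** The improvement holds after taking the supremum over neighboring laws, so it is not pointwise superefficiency. It is consistent with the convolution theorem because $\hat\tau$ is not regular at $P_0$. The local asymptotic minimax theorem requires a convex tangent set, which $\mathcal T_1\cup\mathcal T_2$ generally is not.

The next theorem explains why Theorem 1(i) cannot be extended, for $\hat\tau$, to laws where both models hold.

**Theorem 3.** *Suppose Assumption 2 holds and $V_1<V_0$. If $\sqrt N(\tilde\tau-\tau)=\sqrt N\,\mathbb P_N\psi_1+o_p(1)$ under $P_0$, then $\mathcal R(x;\tilde\tau)=1$ for every $x>0$.*

This applies to estimators that are regular and efficient in $\mathcal M_1$. It also applies to any pretest rule that selects such an estimator with probability tending to one under $P_0$.

## 5 Implementation details

Problem (4) is an ordinary kernel ridge regression. Let $K$ have entries $\langle\hat\chi_j(O_i),\hat\chi_j(O_k)\rangle$. Then
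$$
\hat a_j=\sum_iw_i\hat\chi_j(O_i),\qquad w=(K+N\lambda I)^{-1}\{\hat\psi_0(O_i)\}_{i\le N}.
$$
The basis enters only through the kernel $\langle u_j(s),u_j(s')\rangle$, so the number of moments need not be selected.

For inference, let $(\xi_0,\xi_1,\xi_2)\sim N(0,\Sigma)$ and, for $0<\alpha<1$, define
$$
\Psi(x;\Sigma)=\sup_{b_1b_2=0}\Pr\{|\operatorname{med}(\xi_0,\xi_1+b_1,\xi_2+b_2)|>x\},\qquad
c_\alpha(\Sigma)=\inf\{x>0:\Psi(x;\Sigma)\le\alpha\}.
$$
Let $\hat\Sigma$ be the empirical second moment matrix of $(\hat\psi_0,\hat\psi_1,\hat\psi_2)$, where $\hat\psi_j=\hat\psi_0-\langle\hat a_j,\hat\chi_j\rangle$. Write $z_\alpha=\bar\Phi^{-1}(\alpha)$. Set $\hat c=z_{\alpha/2}\hat\Sigma_{jj}^{1/2}$ if model $j$ alone is retained, and $\hat c=c_\alpha(\hat\Sigma)$ otherwise.

**Theorem 4.**

*(i) The interval $\hat\tau\pm\hat c/\sqrt N$ has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P$. With probability tending to one uniformly, it is no longer than the DR Wald interval.*

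*(ii) Under $P_0$, $\hat c$ converges in probability to a constant no larger than the root $x$ of $p_0+p_1+p_2=\alpha$. If $\max(V_1,V_2)<V_0$, this constant is strictly below $z_{\alpha/2}\sqrt{V_0}$.*

*(iii) Under Assumption 2, consider any interval with uniform asymptotic coverage at least $1-\alpha$. If its length is at most $2x/\sqrt N$ with $P_0$-probability tending to one, then $x\ge z_\alpha\sqrt{V_0}$.*

## 6 Numerical illustration

The bounds can be evaluated by hand in the following design. Let $X$ be uniform on $\{0,1\}$ and let $U,\varepsilon_1,\varepsilon_2,\varepsilon_3$ be uniform on $\{-1,1\}$, all independent. Given these, let $A=1$ with probability $1/2+U/4$. For $\sigma\ge1$, set
$$
Z=U+\varepsilon_1,\qquad W=U+\sigma^X\varepsilon_2,\qquad Y=A+U+\varepsilon_3.
$$
The outcome proxy is thus noisier in one stratum. The models $h=(1,A,W)\beta_1$ and $q=(1,(2A-1)Z)\beta_2$ are both correct. Section S4 verifies all assumptions on a neighborhood of this law and shows that
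$$
V_0=32(3+\sigma^2)/9,\qquad \max(V_1,V_2)\le256/9 .
$$
Hence $\max(V_1,V_2)/V_0$ can be arbitrarily small. For $\sigma=5$, Theorems 2–4 give the following.

| Estimator | $\mathcal R(z_{0.025}\sqrt{V_0};\,\cdot\,)$ | Half-length of a uniform 95% interval, in units of $\sqrt{V_0/N}$ |
|---|---|---|
| Efficient in $\mathcal M_1$ | $1$ | no finite value |
| DR | $0.05$ | $1.96$ |
| Proposed | $\le0.0253$ | $\le1.67$ |
| Any estimator | $\ge0.025$ | $\ge1.64$ |

## 7 Discussion

Efficiency within a bridge model does not require accepting greater asymptotic risk than the DR estimator anywhere in the union model. The remaining trade-off occurs near laws where both models hold. Even there, the DR estimator can be strictly improved unless its variance equals a single-model bound.

The minimax risk is determined sharply in the limits of (6). At a fixed threshold and fixed variances we have only the two bounds of Theorem 2. The results are asymptotic and require fourth moments. They give no guarantee when both working models are false.

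## Appendix A: Regularity conditions

There are a constant $c>0$ and a function $F(O)\ge1$ with $\sup_{P\in\mathcal P}PF^4<\infty$ such that the following hold for $j=1,2$ and all $P\in\mathcal P$.

**(A1)** The functions $\varphi,\Delta_j,\rho_j,e_j$ are twice continuously differentiable in the parameters. They and their first two derivatives are bounded in norm by $F$ on $B_1\times B_2$.

**(A2)** The ball of radius $c$ about some $\beta_j(P)$ lies in $B_j$, $Pe_j(\beta_j(P))=0$, and $\|Pe_j(\beta)\|\ge c\|\beta-\beta_j(P)\|$ for all $\beta\in B_j$.

**(A3)** $\inf_aP(\psi_0-\langle a,\chi_j\rangle)^2\ge c$.

Conditions (A1) and (A2) are uniform versions of the usual conditions for asymptotic normality of the DR estimator. Condition (A3) excludes degenerate limits.

# Supplement

## S1 Preliminaries

Constants $C$ and order symbols are uniform over $\mathcal P$ unless a law is fixed. Let $f$ be a nonrandom Hilbert space valued function with $\|f\|\le CF^2$. For $P,Q\in\mathcal P$, the Chebyshev and Cauchy–Schwarz inequalities give
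$$
\|(\mathbb P_N-P)f\|=O_p(N^{-1/2}),\qquad
\|(Q-P)f\|\le H(P,Q)\{2P\|f\|^2+2Q\|f\|^2\}^{1/2}. \tag{S1}
$$

We use three standard facts about quadratic mean differentiable paths $P_{\epsilon,s}$ through $P_0$ with score $s$ (van der Vaart, 1998, Chapters 6 and 7, Lemma 25.14 and Theorem 25.21). Write $Q_{N,s}$ for the law of $N$ observations from $P_{1/\sqrt N,s}$.

**(F1)** $Q_{N,s}$ is contiguous to $P_0^N$. Under it, $\sqrt N\,\mathbb P_Nf\xrightarrow{d}N(P_0fs,P_0f^2)$ for every centered $f\in L_2(P_0)$.

**(F2)** The smallest sum of the two error probabilities for testing $Q_{N,s}$ against $Q_{N,s'}$ tends to $2\bar\Phi(\|s-s'\|_{L_2(P_0)}/2)$.

**(F3)** Suppose the scores form a linear space on which $\tau$ is pathwise differentiable, with an efficient influence function of variance $V$. Then the local asymptotic minimax risk along these paths, for the loss $1\{|\cdot|>x\}$, is at least $2\bar\Phi(x/\sqrt V)$.

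## S2 Intermediate lemmas

**Lemma S1 (median inequality).** *Let $(\xi_0,\xi_1,\xi_2)\sim N(0,\Sigma)$ have variances $V_j>0$, and suppose*
$$
\operatorname{cov}(\xi_0,\xi_j)\ge V_j,\qquad j=1,2. \tag{S2}
$$
*For $x>0$ and $p_j=\Pr(\xi_j>x)$,*
$$
p_0+\max(p_1,p_2)\le\Psi(x;\Sigma)\le\min\{2p_0,\ p_0+p_1+p_2\}.
$$
*In the strict case, meaning $\operatorname{cov}(\xi_0,\xi_j)=V_j<V_0$ for both $j$, we have $\Psi(x;\Sigma)<2p_0$.*

*Proof.* By (S2) and Cauchy–Schwarz, $V_j\le V_0$, so $p_j\le p_0$. By symmetry between the indices 1 and 2, it suffices to study $M_b=\operatorname{med}(\xi_0,\xi_1,\xi_2+b)$.

*Step 1: one-sided clipping.* Define
$$
C_b=\min\{\xi_0,\max(\xi_1,\xi_2-b)\},\qquad d(b,x)=\Pr(|\xi_0|>x)-\Pr(|C_b|>x).
$$
At most one of $C_{-b}$ and $\max\{\xi_0,\min(\xi_1,\xi_2+b)\}$ differs from $\xi_0$. The median $M_b$ equals that one if there is one, and equals $\xi_0$ otherwise. The second variable has the law of $-C_b$. Hence
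$$
\Pr(|M_b|>x)=2p_0-d(b,x)-d(-b,x). \tag{S3}
$$
Compare the two tails of $C_b$ and $\xi_0$ separately, and change all signs in the lower tail. This gives $d(b,x)=\Pr(E_b^+)-\Pr(E_b^-)$, where
$$
E_b^+=\{\xi_0>x,\ \xi_1\le x,\ \xi_2\le x+b\},\qquad
E_b^-=\{\xi_0\le x,\ \xi_1>x,\ \xi_2>x-b\}.
$$
In particular, for $b\ge0$,
$$
d(b,x)\ge\Pr(\xi_0>x\ge\xi_1)-p_2-\Pr(\xi_0\le x<\xi_1)=p_0-p_1-p_2. \tag{S4}
$$
These formulas also hold when some variances vanish.

Since $V_2>0$, the sum $d(b,x)+d(-b,x)$ is continuous in $b$. It tends to $p_0-p_1$ as $|b|\to\infty$. All assertions therefore follow from (S3), (S4) and the following claim.

**Claim.** *For all real $b$ and $x>0$, $d(b,x)\ge0$. In the strict case, $d(b,x)>0$ for $b\ge0$.*

*Step 2: reduction to the plane.* Let $R$ be the residual from regressing $\xi_0$ on $\xi_0-\xi_1$ and $\xi_0-\xi_2$. The variables $\xi_j'=\xi_j-R$ lie in the span of those two differences, so they are independent of $R$. Every entry of their covariance matrix is the corresponding entry of $\Sigma$ minus $\operatorname{var}R$. Thus (S2) and the strict case are preserved.

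With primes denoting quantities computed from the $\xi'_j$, we have $C_b=R+C_b'$. The function $L(e)=\Pr(|R+e|>x)$ is even and continuous at zero, and it is nondecreasing and nonconstant on $(0,\infty)$. Therefore
$$
d(b,x)=EL(\xi_0')-EL(C_b')=\int_{(0,\infty)}d'(b,e)\,dL(e).
$$
It suffices to prove the claim for the primed variables, and we drop the primes.

*Step 3: normalization.* If $\xi_0=0$, all three variables vanish and $d=0$; this cannot occur in the strict case. If $\xi_1=0$ or $\xi_2=0$, then $E_b^-$ is empty for $b<0$, and (S4) proves the claim for $b\ge0$.

Otherwise, rescale so that $V_0=1$ and write $\xi_j=\alpha_j(\xi_0+k_j\eta)$, with $\eta$ standard normal and independent of $\xi_0$. Condition (S2) reads $0<\alpha_j\le(1+k_j^2)^{-1}$. Replacing $\xi_j$ by $r_j\xi_j$ with $r_j\ge1$ for $j=1,2$, and $b$ by $r_2b$, shrinks $E_b^+$ and enlarges $E_b^-$. We may therefore assume $\alpha_j=(1+k_j^2)^{-1}=V_j$. In the strict case this already holds, and $k_1k_2\ne0$.

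If $k_1=0$, then $\xi_1=\xi_0$ and $d=0$. Otherwise change the sign of $\eta$ if necessary so that $k_1>0$. Use coordinates $(v,y)=(\xi_0-x,\eta)$, and put $\ell_j(y)=k_j(xk_j-y)$ and $b^*=b(1+k_2^2)$. Then
$$
E_b^+=\{0<v\le\min(\ell_1,\ell_2+b^*)\},\qquad E_b^-=\{\max(\ell_1,\ell_2-b^*)<v\le0\}.
$$

*Step 4: reflection.* For $i=1,2$, consider the area-preserving map $T_i(v,y)=(-v,2xk_i-y)$. We have
$$
\ell_j(2xk_i-y)=-\ell_j(y)+2xk_j(k_j-k_i).
$$
Thus, if $k_j(k_j-k_i)\ge0$ for both $j$, then $T_i$ maps $E_b^-$ into $E_b^+$ up to a null set. The Gaussian density at $T_i(v,y)$, divided by that at $(v,y)$, equals
$$
\exp[2x\{v-\ell_i(y)\}].
$$
If $k_2\notin(0,k_1)$, take $i=1$. If $0<k_2<k_1$ and $b\le0$, take $i=2$. In both cases the inclusion holds and $v>\ell_i(y)$ on $E_b^-$. Hence $d(b,x)\ge0$, with strict inequality whenever $\Pr(E_b^+)>0$. That probability is positive if $b\ge0$ and $k_1k_2\ne0$, because $\ell_j(0)=xk_j^2>0$.

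*Step 5: the case $0<k_2<k_1$ and $b>0$.* Step 4 gives $d(0,x)>0$, so it is enough to show that $d(b,x)$ is nondecreasing for $b\ge0$.

Here $\operatorname{cov}(\xi_1,\xi_2)=(1+k_1k_2)V_1V_2$ lies strictly between $V_1$ and $V_2$, with $V_1<V_2$. Hence $\xi_1\mid\xi_2\sim N(\kappa\xi_2,\varsigma^2)$, where
$$
0<\kappa<1,\qquad 0<\varsigma^2=V_1-\kappa^2V_2\le\kappa(1-\kappa)V_2 .
$$
Given $\xi_2$, the variable $\xi_0$ decreases in $\eta$ and $\xi_1$ increases in $\eta$. The events $\{\xi_0>x\}$ and $\{\xi_1\le x\}$ are therefore conditionally nested. Also $\xi_0-\xi_2$ is independent of $\xi_2$, so $\Pr(\xi_0>x\mid\xi_2=x+b)\ge1/2$.

Let $f$ be the density of $\xi_2$, and put $u=\kappa b/\varsigma$ and $w=(1-\kappa)x/\varsigma$. Conditioning on $\xi_2$ gives
$$
\partial_bd(b,x)\ge f(x+b)\min\{\tfrac12,\bar\Phi(u-w)\}-f(x-b)\bar\Phi(u+w). \tag{S5}
$$
With $\phi$ the standard normal density,
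$$
\bar\Phi(u+w)=\int_u^\infty\phi(z-w)e^{-2zw}dz\le e^{-2uw}\bar\Phi(u-w),
$$
and
$$
\bar\Phi(u+w)\le\tfrac12e^{-(u+w)^2/2}\le\tfrac12e^{-2uw}.
$$
Finally, $f(x-b)/f(x+b)=e^{2bx/V_2}\le e^{2uw}$ by the bound on $\varsigma^2$. The right side of (S5) is thus nonnegative, which proves the claim. ∎

**Lemma S2.** *Let $\Sigma$ be as in Lemma S1. Then $\Psi(\cdot;\Sigma)$ is continuous and strictly decreasing from 1 to 0, and $c_\alpha$ is continuous at $\Sigma$. The value of $\Psi$ is unchanged if the nonzero bias may be infinite.*

*Proof.* For $b\in[-\infty,\infty]$, the median equals one of its finite arguments. It therefore has a density bounded by $\sum_j(2\pi V_j)^{-1/2}$, and $\Psi(\cdot;\Sigma)$ is Lipschitz. Its limits at $0$ and $\infty$ follow from Lemma S1.

By (S3), $\Pr(|M_b|>x)$ is continuous on $b\in[-\infty,\infty]$, so the supremum is unchanged and attained on that set. Conditionally on the residuals of $\xi_1,\xi_2$ given $\xi_0$, the median is a continuous increasing function of $\xi_0$ with range $\mathbb R$, since both regression slopes are positive. Each tail probability is thus strictly decreasing in $x$, and so is the attained supremum.

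Couple $\xi=\Sigma^{1/2}\zeta$ and $\tilde\xi=\tilde\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. The two medians differ by at most $\|\xi-\tilde\xi\|$ for every bias. With the density bound, this gives $\Psi(\cdot;\tilde\Sigma)\to\Psi(\cdot;\Sigma)$ uniformly as $\tilde\Sigma\to\Sigma$. Continuity of $c_\alpha$ follows. ∎

For the next lemmas, define the population version of (4):
$$
\Gamma_j=P(\chi_j\otimes\chi_j),\qquad a_j=(\Gamma_j+\lambda I)^{-1}P(\chi_j\psi_0),\qquad \psi_{jN}=\psi_0-\langle a_j,\chi_j\rangle .
$$
Let $\Sigma_N(P)$ be the covariance matrix of $(\psi_0,\psi_{1N},\psi_{2N})$. The normal equation $P(\psi_{jN}\chi_j)=\lambda a_j$ implies
$$
P(\psi_0\psi_{jN})-P\psi_{jN}^2=\lambda\|a_j\|^2\ge0. \tag{S6}
$$
Thus $\Sigma_N(P)$ satisfies (S2), whether or not model $j$ is correct. Comparing the ridge criterion at $a_j$ and at zero also gives $\lambda\|a_j\|^2\le V_0$, so $\|a_j\|=O(N^{1/8})$.

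**Lemma S3.** *Uniformly over $P\in\mathcal P$, the following hold.*

*(a) $\hat\tau_0-\tau=\mathbb P_N\psi_0+O_p(N^{-1})$ and $\hat G_j-G_j=\mathbb P_N\chi_j+O_p(N^{-1})$.*

*(b) $\hat\Sigma-\Sigma_N(P)=o_p(1)$.*

*(c) If $\|G_j\|\le2\delta_N$, then, with the nonrandom bias $b_{jN}=-\sqrt N\langle a_j,G_j\rangle$,*
$$
\sqrt N(\hat\tau_j-\tau)=\sqrt N\,\mathbb P_N\psi_{jN}+b_{jN}+o_p(1).
$$

*(d) If $Q\in\mathcal P$ and $H(P,Q)=O(N^{-1/2})$, then*
$$
\tau(Q)-\tau(P)=Q\psi_0+O(N^{-1}),\quad G_j(Q)-G_j(P)=O(N^{-1/2}),\quad \Sigma_N(Q)-\Sigma_N(P)=o(1),
$$
*where $\psi_0$ is computed at $P$.*

*Proof.* A finite net, (A1) and (S1) give $\sup_\beta\|(\mathbb P_N-P)e_j(\beta)\|=o_p(1)$. By (A2), $\hat\beta_j$ is consistent and the smallest singular value of $P\dot e_j$ is at least $c$. The point $\beta_j+\mathbb P_N\iota_j$ lies in $B_j$ with probability tending to one. Taylor expansion then yields
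$$
\|\mathbb P_Ne_j(\hat\beta_j)\|\le\|\mathbb P_Ne_j(\beta_j+\mathbb P_N\iota_j)\|=O_p(N^{-1}).
$$
Expanding the left side gives first $\hat\beta_j-\beta_j=O_p(N^{-1/2})$, and then $\hat\beta_j-\beta_j=\mathbb P_N\iota_j+O_p(N^{-1})$. Second-order expansions of $\mathbb P_N\varphi$ and $\mathbb P_Ng_j$ prove (a).

The same bounds give, pointwise in the observation,
$$
|\psi_0|+\|\chi_j\|\le CF,\qquad |\hat\psi_0-\psi_0|+\|\hat\chi_j-\chi_j\|\le O_p(N^{-1/2})F .
$$
Let $\hat\Gamma_j=\mathbb P_N(\hat\chi_j\otimes\hat\chi_j)$. By (S1), applied in the Hilbert–Schmidt norm for operators, both $\hat\Gamma_j-\Gamma_j$ and $\mathbb P_N(\hat\chi_j\hat\psi_0)-P(\chi_j\psi_0)$ are $O_p(N^{-1/2})$. Hence
$$
\hat a_j-a_j=(\hat\Gamma_j+\lambda I)^{-1}\big\{\mathbb P_N(\hat\chi_j\hat\psi_0)-P(\chi_j\psi_0)-(\hat\Gamma_j-\Gamma_j)a_j\big\}=O_p(N^{-1/8}).
$$
It follows that $\mathbb P_N(\hat\psi_j-\psi_{jN})^2=o_p(1)$. Since $|\psi_{jN}|\le CN^{1/8}F$, the empirical second moments of $(\psi_0,\psi_{1N},\psi_{2N})$ differ from $\Sigma_N(P)$ by $O_p(N^{-1/4})$. As $\Sigma_N(P)$ is bounded, (b) follows.

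By (a), the remainder in (c) is at most
$$
\sqrt N\|\hat a_j-a_j\|\|\hat G_j\|+O_p\{(1+\|a_j\|)N^{-1/2}\}=O_p(N^{-1/8}\log N).
$$

The proofs of (a) and (b) use the empirical measure only through the first bound in (S1). By the second bound, they remain valid with $Q$ in place of $\mathbb P_N$. The estimated quantities then become the population quantities at $Q$, which proves (d). ∎

**Lemma S4.** *Fix $P\in\mathcal P$. Then $G_j=0$ if and only if $P\in\mathcal M_j$, and $\psi_{jN}\to\psi_j$ in $L_2(P)$. If $P\in\mathcal M_j$, then $\mathcal N_j$ is the closure of*
$$
\mathcal N_j^0=\{t^{\mathsf T}\rho_j:\ t\text{ admissible},\ E(t^{\mathsf T}D_j)=0\},
$$
*and $P\psi_j^2=V_j$.*

*Proof.* Any parameter solving (1) also solves $Pe_j=0$, so it equals $\beta_j(P)$ and $G_j=0$. Conversely, write $\langle a,g_j\rangle=t_a^{\mathsf T}\rho_j$. By Assumption 1, the functions $t_a$ approximate every bounded function of $S_j$ in $L_2(F^2dP)$. Thus $G_j=0$ implies (1).

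For every fixed $a$, $P\psi_{jN}^2\le P(\psi_0-\langle a,\chi_j\rangle)^2+\lambda\|a\|^2$. Hence $P\psi_{jN}^2\to P\psi_j^2$, and Pythagoras' theorem gives $\psi_{jN}\to\psi_j$.

Now let $P\in\mathcal M_j$. By the definition of $\iota_j$,
$$
\langle a,\chi_j\rangle=t_a^{\mathsf T}\rho_j+E(t_a^{\mathsf T}D_j)\,\iota_j\in\mathcal N_j^0.
$$
Given $t^{\mathsf T}\rho_j\in\mathcal N_j^0$, first replace $t$ by $t1\{\|t\|\le k\}$ and then approximate in $L_2(F^2dP)$. This produces a sequence of vectors $a$ with $t_a^{\mathsf T}\rho_j\to t^{\mathsf T}\rho_j$ in $L_2(P)$ and $E(t_a^{\mathsf T}D_j)\to0$. Thus $t^{\mathsf T}\rho_j\in\mathcal N_j$.

By (3), $P\varphi$ does not depend on the parameter of the other model, so the corresponding term of $\psi_0$ vanishes. It follows that $\psi_0=\Delta_j-\tau+t_0^{\mathsf T}\rho_j$ for an admissible $t_0$, with
$$
E\dot\Delta_j+E(t_0^{\mathsf T}D_j)=P\partial_{\beta_j}\varphi-(P\partial_{\beta_j}\varphi)(P\dot e_j)^{-1}P\dot e_j=0 .
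$$
The centered functions in (2) therefore form the set $\psi_0+\mathcal N_j^0$, and $V_j=P\psi_j^2$. ∎

In our notation, the instrument in Theorem 1 of Ai and Shan is
$$
t^*=-\{D_1\kappa+E(\rho_1\Delta_1\mid S_1)\}/E(\rho_1^2\mid S_1),
$$
where the vector $\kappa$ makes the constraint in (2) hold. Their influence function $\Delta_1-\tau+t^*\rho_1$ has conditional covariance $-D_1\kappa$ with $\rho_1$ given $S_1$. It is therefore orthogonal to $\mathcal N_1^0$ and equals our $\psi_1$.

**Lemma S5.** *Suppose that, under $P_0$, $F$ is bounded and the eigenvalues of $\Omega_j=E(\rho_j\rho_j^{\mathsf T}\mid S_j)$ are bounded away from zero. Suppose $\mathcal P$ contains every law in $\mathcal M_1\cup\mathcal M_2$ whose density relative to $P_0$ is uniformly close enough to one. Then Assumption 2(ii) holds.*

*Proof.* Drop the index $j$. By Lemma S4, a centered $s\in L_2(P_0)$ belongs to $\mathcal T$ exactly when $E(s\rho\mid S)=-Dv$ for some vector $v$. Take bounded centered $s_k\to s$. Then
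$$
s_k-\rho^{\mathsf T}\Omega^{-1}\{E(s_k\rho\mid S)+Dv\}
$$
is bounded, belongs to $\mathcal T$, and converges to $s$. Bounded elements are thus dense in $\mathcal T$.

For bounded $s\in\mathcal T$, put $\rho_\epsilon=\rho(\beta+\epsilon v)$ and
$$
w_\epsilon=-E(\rho_\epsilon\rho^{\mathsf T}\mid S)^{-1}E\{\rho_\epsilon(1+\epsilon s)\mid S\}.
$$
Taylor expansion gives $w_\epsilon=O(\epsilon^2)$ uniformly. For small $\epsilon$, the function $1+\epsilon s+\rho^{\mathsf T}w_\epsilon$ is a probability density relative to $P_0$. Under it, $\rho_\epsilon$ has conditional mean zero given $S$. This path lies in $\mathcal P\cap\mathcal M_j$ and has score $s$. ∎

## S3 Proofs of main results

### Proof of Theorem 1

By Lemma S3(a) at sample size $n$, the screening statistic equals $\|G_j\|+o_p(\delta_N)$. With probability tending to one uniformly, a correct model is retained and a model with $\|G_j\|>2\delta_N$ is not. Part (i) now follows from Lemmas S3(c) and S4.

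For (ii), take any sequence $P_N\in\mathcal P$. It suffices to prove the inequality along a further subsequence of an arbitrary subsequence. Interchanging the indices if necessary, we may assume that:

- $P_N\in\mathcal M_1$ and $\Sigma_N(P_N)\to\Sigma$;
- the probability of retaining model 2 tends to some $\omega\in[0,1]$;
- either $\|G_2\|>2\delta_N$ for all $N$, in which case $\omega=0$, or $\|G_2\|\le2\delta_N$ for all $N$ and $b_{2N}\to b\in[-\infty,\infty]$.

By (S6) and (A3), $\Sigma$ satisfies the hypotheses of Lemma S1. Since $P_N\psi_{jN}^4=O(N^{1/2})$, Lyapunov's theorem gives
$$
\sqrt N\,\mathbb P_N(\psi_0,\psi_{1N},\psi_{2N})\xrightarrow{d}(\xi_0,\xi_1,\xi_2)\sim N(0,\Sigma).
$$
The first $n$ observations contribute $O_p(\sqrt{n/N})=o_p(1)$ to this vector. It is therefore asymptotically independent of the screening decision.

We have $b_{1N}=0$. By Lemma S3, $\sqrt N(\hat\tau-\tau)$ converges in law to the mixture
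$$
\omega\,\mathcal L\{\operatorname{med}(\xi_0,\xi_1,\xi_2+b)\}+(1-\omega)\,\mathcal L(\xi_1), \tag{S7}
$$
while $\sqrt N(\hat\tau_0-\tau)$ converges to $\xi_0$. By Lemmas S1 and S2, each component of (S7) gives mass at most $\Pr(|\xi_0|>x)$ to $\{|\cdot|>x\}$. All limit laws are continuous, so their distribution functions are approached uniformly in $x$. ∎

### Proof of Theorem 2

(i) Let $H(P_N,P_0)=O(N^{-1/2})$. By Lemma S3(d), $G_j(P_N)=O(N^{-1/2})$, so both models are retained with probability tending to one. By Lemmas S3(d) and S4, $\Sigma_N(P_N)$ tends to the covariance matrix $\Sigma_0$ of $(\psi_0,\psi_1,\psi_2)$ under $P_0$. The preceding proof gives
$$
\mathcal R(x;\hat\tau_0)=2p_0,\qquad \mathcal R(x;\hat\tau)\le\Psi(x;\Sigma_0).
$$
As $\psi_j$ is an orthogonal projection of $\psi_0$, we have $P_0(\psi_0\psi_j)=V_j$. Lemma S1 completes the proof of (i).

(ii) Along a path in $\mathcal P$ with score $s$, $(P_{\epsilon,s}-P_0)f/\epsilon\to P_0(fs)$ for bounded $f$. This extends to $f=\psi_0$ by truncation, using (S1) and the uniform fourth moment bound. Lemma S3(d) then yields
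$$
\sqrt N\{\tau(P_{1/\sqrt N,s})-\tau(P_0)\}\to P_0(\psi_0s). \tag{S8}
$$
On $\mathcal T_j$ the efficient influence function is therefore $\psi_j$, and (F3) gives the lower bound $2p_j$.

We next show that $\mathcal N_1\cap\mathcal N_2=\{0\}$. The square-integrable functions of the form $t(S_1)(Y-h)$ form a closed space, so every element of $\mathcal N_1$ has this form. Every element of $\mathcal N_2$ is a function of $(W,Z,A,X)$. A common element thus satisfies $t^2\operatorname{var}(Y\mid W,Z,A,X)=0$, and it vanishes by Assumption 2(i). Consequently, $\mathcal T_1+\mathcal T_2$ is dense among the centered elements of $L_2(P_0)$.

Fix $x'>x$. By approximating $(x+x')\psi_0/V_0$, we can choose scores $s_j$ of paths in $\mathcal P\cap\mathcal M_j$ such that
$$
P_0\{\psi_0(s_1-s_2)\}>2x,\qquad \|s_1-s_2\|_{L_2(P_0)}<2x'/\sqrt{V_0}.
$$
By (S8), the two events $\{\sqrt N|\tilde\tau-\tau(P_{1/\sqrt N,s_j})|\le x\}$ are disjoint for large $N$. By (F2), the larger of the two error probabilities has limit inferior at least $\bar\Phi(x'/\sqrt{V_0})$. Letting $x'\downarrow x$ gives the lower bound $p_0$. ∎

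### Proof of Theorem 3

Since $V_1<V_0$, the function $\psi_1-\psi_0$ is a nonzero element of $\mathcal N_1$. By the preceding proof, it does not belong to $\mathcal N_2$. Some path in $\mathcal P\cap\mathcal M_2$ therefore has a score $s$ with $\nu=P_0\{(\psi_1-\psi_0)s\}\ne0$. By (F1) and (S8), under $Q_{N,rs}$,
$$
\sqrt N\{\tilde\tau-\tau(P_{1/\sqrt N,rs})\}\xrightarrow{d}N(r\nu,V_1).
$$
Let $r\to\infty$. ∎

### Proof of Theorem 4

(i) Take a subsequence as in the proof of Theorem 1. Lemmas S3(b) and S2 give $\hat\Sigma\to\Sigma$ and $c_\alpha(\hat\Sigma)\to c_\alpha(\Sigma)$ in probability. By asymptotic independence of the screening decision, the limiting noncoverage probability is at most
$$
\omega\Psi\{c_\alpha(\Sigma);\Sigma\}+(1-\omega)\alpha=\alpha.
$$
The sample version of (S6) shows that $\hat\Sigma$ satisfies (S2), and its diagonal is positive with probability tending to one. On that event, Lemma S1 and $\hat\Sigma_{jj}\le\hat\Sigma_{00}$ give $\hat c\le z_{\alpha/2}\hat\Sigma_{00}^{1/2}$.

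(ii) Under $P_0$, $\hat c\to c_\alpha(\Sigma_0)$ in probability. The two bounds follow from Lemmas S1 and S2.

(iii) Apply the two-point argument in the proof of Theorem 2(ii) to the midpoint of the interval. By contiguity, the length bound holds with probability tending to one along both paths. Uniform coverage then bounds both limiting error probabilities by $\alpha$. Hence $\bar\Phi(x/\sqrt{V_0})\le\alpha$. ∎

## S4 Supplement to the numerical illustration

Write $\tilde A=2A-1$. The true bridge functions are $h=A+W$ and $q=8/3-4\tilde AZ/3$. Indeed, $\rho_1=\varepsilon_3-\sigma^X\varepsilon_2$, and $E(q\mid U,A,W,X)$ is the reciprocal of the treatment probability $(1+\tilde AU/2)/2$. Since $E(\tilde AZ)=1/2$ and $EZ^2=2$, we have $Eq^2=64/9$. Thus $\psi_0=\tilde Aq\rho_1$ has variance $32(3+\sigma^2)/9$.

For $j=1$, the instrument $t=2(1-X)\tilde Aq$ satisfies the constraint in (2) and gives variance $4Eq^2$. For $j=2$, choose $t$ so that
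$$
\Delta_2+t^{\mathsf T}\rho_2=1+\tilde Aq\{Y-A-2(1-X)W\}.
$$
This is possible because $Aq-1$ and $\tilde Aq$ are linear combinations of the components of $\rho_2$. The expression in braces has conditional mean zero and conditional second moment 4 given $(U,A,Z)$. The constraint therefore holds, and the variance is again $4Eq^2$. Hence $V_1,V_2\le256/9$.

It remains to check the assumptions. Take $e_1=(1,A,Z)^{\mathsf T}\rho_1$ and $e_2=(q-2,\tilde AqW)^{\mathsf T}$, and let each $B_j$ be a closed ball with the true parameter in its interior. Both systems are linear in the parameters. The first Jacobian is nonsingular because $E\operatorname{var}(U\mid A)>0$. The second has rows $(1,1/2)$ and $(1/2,1)$.

Let $\mathcal P$ consist of the laws in $\mathcal M_1\cup\mathcal M_2$ whose densities relative to $P_0$ are close enough to one. The support is finite, so (A1) and (A2) hold. Assumption 2(i) holds because of $\varepsilon_3$. We have $\Omega_1\ge2$, and $\Omega_2$ is nonsingular because $q$ is nonconstant given $(W,X,A)$. Lemma S5 therefore applies.

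For (A3), finiteness of the support gives
$$
\mathcal N_j=\{t^{\mathsf T}\rho_j-P(t^{\mathsf T}\rho_j):\ P(t^{\mathsf T}\dot\rho_j)=0\}.
$$
Near $P_0$ the constraints have full rank, and the map $t\mapsto t^{\mathsf T}\rho_j-P(t^{\mathsf T}\rho_j)$ is injective. Hence $\mathcal N_j$ and $P\psi_j^2$ vary continuously with $P$. At $P_0$ we have $V_1>0$, because $\Delta_1$ is constant and $E\dot\Delta_1\ne0$ forces $t\ne0$ in (2). Also $V_2\ge E(q^2\varepsilon_3^2)>0$. Thus (A3) holds on a small enough neighborhood. ∎
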